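# Sharp Error Bound Conditions for the Convergence of Stationary Points of Penalty Methods with Cone Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang, Yang and Teo showed that a feasible limit of stationary points of power penalty problems in cone constrained vector optimization is a KKT point if the Mangasarian–Fromovitz constraint qualification holds there. We determine exactly how far this hypothesis can be relaxed among error bounds with a concave gauge $\omega$. For problems with $C^1$ constraint maps, such a bound guarantees that feasible limits are Fréchet stationary if and only if $\omega(t)=O(t)$. For $C^{1,1}$ constraint maps, the exact condition is $\int_0^1\omega(t)t^{-3/2}dt<\infty$. If in addition the constraint cone and the set constraint are semialgebraic, it is $\omega(t)=o(\sqrt t)$. Fréchet stationary points are KKT points under Guignard's condition. For nonlinear programs in finite dimensions with $C^{1,1}$ constraints, that condition need not be assumed: a Hölder error bound of any order greater than $1/2$ yields KKT limits, even when the multipliers are unbounded, and a bound of order $1/2$ does not.

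**Key words:** Constraint qualification, Error bound, Penalty method, Semialgebraic cone, Stationary point, Vector optimization

## 1. Introduction and Preliminaries

A nonconvex penalty problem can usually be solved only to stationarity. Some condition on the constraints is then needed to ensure that limits of the computed points are stationary for the original problem.

In vector optimization with cone constraints, Huang, Yang and Teo [11, Theorem 3.1] proved that the Mangasarian–Fromovitz constraint qualification (MFCQ) is such a condition when the constraint space is finite dimensional. Their proof shows that the multipliers are bounded. By Robinson's theorem [14], MFCQ implies a linear error bound for the constraints.

In scalar optimization, weaker conditions are known. The cone-continuity property [4] and its Banach space versions [9] allow unbounded multipliers. The limit points of augmented Lagrangian schemes were characterized by a sequential condition in [2]. For nonlinear programs with $C^{1,1}$ constraints, the linear error bound was shown in [3] to be the weakest constraint qualification that keeps the multipliers of a safeguarded augmented Lagrangian method bounded. The recent separation condition of [1] also implies a linear error bound.

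Degenerate constraint systems often satisfy only a Hölder error bound (see, e.g., [12]). The earlier results closest to ours are those of Yang and Meng [15] and Meng and Yang [13]. They show that, for $C^{1,1}$ constraints, a *local minimizer* is a KKT point if a penalty function of order greater than $1/2$ is exact there. A limit of stationary points need not be a local minimizer. To our knowledge, no error bound weaker than the linear one has been shown to suffice for such limits.

In this paper, we find all concave gauges for which an error bound suffices, in each of three classes of problems (Theorem 3.2). The conditions are as follows.

| Class of constraints | Necessary and sufficient condition as $t\downarrow0$ |
|---|---|
| $C^1$ map | $\omega(t)=O(t)$ |
| $C^{1,1}$ map | $\int_0^1\omega(t)t^{-3/2}dt<\infty$ |
| $C^{1,1}$ map, semialgebraic cone and set constraint | $\omega(t)=o(\sqrt t)$ |

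The conclusion is Fréchet stationarity, which gives the KKT condition under Guignard's constraint qualification. For nonlinear programs in finite dimensions, that qualification follows from the hypotheses (Corollary 2.1). In the third line the constraint map itself need not be semialgebraic. Thus a gauge that behaves like $\sqrt t/\log(1/t)$ suffices for every $C^{1,1}$ semidefinite constraint, but not for every cone in $R^4$.

Sufficiency in the first line is essentially known and is included for completeness. Sufficiency in the other two lines cannot be obtained by bounding the multipliers or from cone-continuity (Example 2.1).

We now describe the setting. Let $X$ be a Banach space and let $Y,Z$ be Hilbert spaces. Let $C\subset Y$ be a nontrivial pointed closed convex cone with a fixed $e\in\operatorname{int}C$. Let $K\subset Z$ be a closed convex cone and let $X_1\subset X$ be closed and convex. Let $f:X\to Y$ and $g:X\to Z$ be continuously differentiable. The problem is

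$$(\mathrm{VP})\qquad \inf f(x)\quad\text{s.t.}\quad x\in X_1,\quad g(x)\in -K .$$

Its feasible set is $X_0$. We write $d(x)=d_{-K}(g(x))$ for the distance from $g(x)$ to $-K$. For $\alpha,r>0$, the penalty problem is

$$(\mathrm{PVP}^\alpha_r)\qquad \inf_{x\in X_1}F_\alpha(x,r),\qquad F_\alpha(x,r)=f(x)+r\,d(x)^\alpha e .$$

Let $C^*$ and $K^*$ be the positive polar cones. The set $\Lambda=\{\lambda\in C^*:\langle\lambda,e\rangle=1\}$ is weakly compact because $e\in\operatorname{int}C$. We denote the normal cone of $X_1$ by $N_{X_1}$, metric projections by $P$, and closed balls by $B(x,s)$. Recall that MFCQ holds at $x\in X_0$ if $g(x)+\nabla g(x)h\in-\operatorname{int}K$ for some $h$ tangent to $X_1$ at $x$.

The following is the first-order condition of [11, Proposition 3.1], normalized by $\langle\lambda,e\rangle=1$.

**DEFINITION 1.1.** A point $x\in X_1$ is *stationary* for $(\mathrm{PVP}^\alpha_r)$ if

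$$0\in\nabla f(x)^*\lambda+\nabla g(x)^*\mu+N_{X_1}(x)$$

for some $\lambda\in\Lambda$ and $\mu\in Z$ such that

$$\mu=\alpha r\,d(x)^{\alpha-2}\big(g(x)-P_{-K}(g(x))\big)\quad\text{if }x\notin X_0,$$
$$\mu\in K^*,\quad\langle\mu,g(x)\rangle=0\quad\text{if }x\in X_0 .$$

In both cases, Moreau's decomposition gives

$$\mu\in K^*,\qquad\langle\mu,g(x)\rangle=\|\mu\|\,d(x).\tag{1}$$

We consider feasible limits of stationary points. As in [11], the limit of a sequence $x_n\in X_1$ is automatically feasible if $r_n\to+\infty$ and the values $F_\alpha(x_n,r_n)$ are bounded above by a multiple of $e$.

For $\bar x\in X_0$, the Fréchet normal cone $\widehat N(\bar x)$ consists of all $v\in X^*$ such that $v(y-\bar x)\le o(\|y-\bar x\|)$ for $y\in X_0$. It always contains the cone

$$H(\bar x)=\{\nabla g(\bar x)^*\mu:\mu\in K^*,\ \langle\mu,g(\bar x)\rangle=0\}+N_{X_1}(\bar x).$$

**DEFINITION 1.2.** A point $\bar x\in X_0$ is *Fréchet stationary* for (VP) if $-\nabla f(\bar x)^*\lambda\in\widehat N(\bar x)$ for some $\lambda\in\Lambda$. It is a *KKT point* if $-\nabla f(\bar x)^*\lambda\in H(\bar x)$ for some $\lambda\in\Lambda$. *Guignard's condition* holds at $\bar x$ if $\widehat N(\bar x)=H(\bar x)$.

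For a scalar problem in finite dimensions, Fréchet stationarity means that no tangent direction of $X_0$ is a descent direction.

**DEFINITION 1.3.** A *gauge* is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. The *$\omega$-error bound* holds at $\bar x\in X_0$ if there is $\kappa>0$ such that

$$\operatorname{dist}(x,X_0)\le\kappa\,\omega(d(x))\quad\text{for all }x\in X_1\text{ near }\bar x.\tag{2}$$

By concavity, $\omega(t)/t$ is nonincreasing. In particular, $\omega(at)\le a\omega(t)$ for $a\ge1$, and $t\le\omega(t)/\omega(1)$ for $t\le1$.

**DEFINITION 1.4.** The pair $(X_1,K)$ is *semialgebraic* if $Z$ is finite dimensional, $K$ is semialgebraic, and $X_1=A^{-1}(S)$ for a bounded linear map $A:X\to R^l$ and a closed convex semialgebraic set $S$.

This includes $X_1=X$ with any finite product of polyhedral, second-order and semidefinite cones.

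## 2. Convergence Analysis under Error Bounds

Throughout this section, the $\omega$-error bound holds at $\bar x\in X_0$. We show that it can take the place of MFCQ under any one of the following hypotheses.

- **(H1)** $\omega(t)=O(t)$ as $t\downarrow0$.
- **(H2)** $\nabla g$ is Lipschitz near $\bar x$, and $\int_0^1\omega(t)t^{-3/2}dt<\infty$.
- **(H3)** $\nabla g$ is Lipschitz near $\bar x$, the pair $(X_1,K)$ is semialgebraic, and $\omega(t)=o(\sqrt t)$ as $t\downarrow0$.

The integral in (H2) equals $2\int_0^1\omega(s^2)s^{-2}ds$, and

$$\frac{\omega(\rho^2)}{\rho}\le2\int_\rho^{2\rho}\frac{\omega(s^2)}{s^2}\,ds.\tag{3}$$

Hence (H2) also implies $\omega(t)=o(\sqrt t)$.

Put $R(x,y)=g(y)-g(x)-\nabla g(x)(y-x)$. Then $\|R(x,y)\|=o(\|y-x\|)$ as $x,y\to\bar x$. Under (H2) or (H3), there is $L\ge1$ such that

$$\|R(x,y)\|\le L\|y-x\|^2\quad\text{for }x,y\text{ near }\bar x.\tag{4}$$

The proof has two steps. First, a stationary point of the penalty problem rules out significant feasible descent on one small ball. Second, feasible descent at one scale forces feasible descent at all smaller scales.

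### 2.1. APPROXIMATE STATIONARITY AT ONE SCALE

We allow inexact solutions of the penalty problems and a relaxed form of (1).

**DEFINITION 2.1.** A sequence $x_n\in X_1$ with $x_n\to\bar x$ is *admissible* if there are $c>0$, $\lambda_n\in\Lambda$, $\mu_n\in K^*$ and $\zeta_n\in X^*$ with $\|\zeta_n\|\to0$ such that

$$\zeta_n\in\nabla f(x_n)^*\lambda_n+\nabla g(x_n)^*\mu_n+N_{X_1}(x_n),\tag{5}$$
$$\langle\mu_n,g(x_n)\rangle\ge c\,\|\mu_n\|\,d(x_n).\tag{6}$$

By (1), every sequence of stationary points of penalty problems that converges to $\bar x$ is admissible, whatever the values of $\alpha$ and $r$.

Given an admissible sequence, put $\ell_n=\nabla f(x_n)^*\lambda_n-\zeta_n$ and choose $M>0$ with $\|\ell_n\|\le M$ for all $n$.

**LEMMA 2.1.** *Assume one of* (H1)–(H3)*, and let $\{x_n\}$ be admissible. Then there are $p_n\in X_0$ with $p_n\to\bar x$, and $0<s_n\to0$, such that*

$$\inf\{\ell_n(y-p_n):y\in X_0\cap B(p_n,s_n)\}\ge-o(s_n).\tag{7}$$

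*Proof.* Let $y\in X_0$. By (5),

$$\ell_n(y-x_n)\ge-\langle\mu_n,\nabla g(x_n)(y-x_n)\rangle=\langle\mu_n,\,g(x_n)-g(y)+R(x_n,y)\rangle .$$

Since $\langle\mu_n,g(y)\rangle\le0$, condition (6) gives

$$\ell_n(y-x_n)\ge\|\mu_n\|\big(c\,d(x_n)-\|R(x_n,y)\|\big).\tag{8}$$

If $x_n\in X_0$, take $p_n=x_n$. Choose $s_n\le1/n$ so small that $\|\mu_n\|\|R(x_n,y)\|\le s_n/n$ on $B(x_n,s_n)$. Then (8) gives (7) along these indices.

For the remaining indices, let $\delta_n=\operatorname{dist}(x_n,X_0)>0$ and choose $p_n\in X_0$ with $\|p_n-x_n\|\le2\delta_n$. From (8) we obtain

$$2M\delta_n\ge\|\mu_n\|\big(c\,d(x_n)-\|R(x_n,p_n)\|\big),\tag{9}$$
$$\ell_n(y-p_n)\ge-2M\delta_n-\|\mu_n\|\|R(x_n,y)\|\quad\forall y\in X_0.\tag{10}$$

Under (H1), we have $\delta_n=O(d(x_n))$ and $\|R(x_n,p_n)\|=o(\delta_n)$. Hence (9) shows that these $\mu_n$ are bounded, and (10) gives (7) with $s_n=\sqrt{\delta_n}$.

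Under (H2) or (H3), the error bound gives $\delta_n^2=o(d(x_n))$. By (4) and (9), for large $n$,

$$\|\mu_n\|\delta_n\le\frac{4M\delta_n^2}{c\,d(x_n)}\to0 .$$

Put

$$\tau_n=\big((1+\|\mu_n\|)\delta_n\big)^{1/2},\qquad s_n=\frac{\tau_n}{1+\|\mu_n\|}.$$

Then $\tau_n\to0$, $\delta_n=\tau_ns_n$ and $\|\mu_n\|s_n\le\tau_n$. For $y\in X_0\cap B(p_n,s_n)$, it follows from (4) and (10) that

$$\ell_n(y-p_n)\ge-\big(2M+L(1+2\tau_n)^2\big)\tau_ns_n .\qquad\square$$

### 2.2. PASSING TO SMALLER SCALES

The property of the feasible set that we need is the following.

> **(D)** For every $\gamma\in(0,1]$ there are $\gamma'>0$ and a neighbourhood $U$ of $\bar x$ with this property. Suppose that $p,q\in X_0\cap U$, $\ell\in X^*$, $\|\ell\|\le1$ and $\ell(q-p)\ge\gamma\|q-p\|$. Then, for every $0<s\le\|q-p\|$, there is $y\in X_0\cap B(p,s)$ with $\ell(y-p)\ge\gamma's$.

In the proofs of (D), we write $\rho=\|q-p\|$ and $\rho_i=2^{-i}\rho$. All points used lie within $2\rho$ of $p$, so the local estimates above apply when $U$ is small.

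**PROPOSITION 2.1.** *Each of* (H1) *and* (H2) *implies* (D).

*Proof.* Assume (H1). Let $\theta=s/(2\rho)$ and $x=p+\theta(q-p)\in X_1$. Since $(1-\theta)g(p)+\theta g(q)\in-K$,

$$d(x)\le\|R(p,x)\|+\theta\|R(p,q)\| .$$

The right side is at most an arbitrarily small multiple of $s$ if $U$ is small. By (2), there is then $y\in X_0$ with $\|y-x\|\le\gamma s/4$. This point satisfies $\|y-p\|\le s$ and $\ell(y-p)\ge\gamma s/4$.

Assume (H2). By (3), we can take $U$ so small that

$$4\kappa L\sum_{i\ge0}\frac{\omega(\rho_i^2)}{\rho_i}\le\frac\gamma2.\tag{11}$$

Starting from $q_0=q$, we construct points $q_i=p+\rho_ih_i\in X_0$ with

$$\|h_{i+1}-h_i\|\le4\kappa L\,\omega(\rho_i^2)/\rho_i.\tag{12}$$

Suppose that $q_0,\dots,q_i$ have been chosen. By (11) and (12), $\|h_i\|\le2$. The midpoint $x=p+\rho_{i+1}h_i$ of $p$ and $q_i$ belongs to $X_1$, and

$$d(x)\le\Big\|g(x)-\frac{g(p)+g(q_i)}2\Big\|=\frac12\|R(x,p)+R(x,q_i)\|\le L\rho_i^2 .$$

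By (2), there is $q_{i+1}\in X_0$ within $2\kappa L\omega(\rho_i^2)$ of $x$. This is (12).

Thus $\|h_i\|\le2$ and $\ell(h_i)\ge\gamma/2$ for all $i$. Given $s\le\rho$, choose $i$ with $s/4<\rho_i\le s/2$. Then $y=q_i$ satisfies (D) with $\gamma'=\gamma/8$. $\square$

The second argument is the dyadic summation familiar from the theory of second differences [16]. Under (H3), the errors in (12) tend to zero but need not be summable. We replace the summation by the next lemma. It says that an algebraic function of bounded degree cannot lose a fixed amount through small losses at many scales.

**LEMMA 2.2.** *For every integer $N\ge1$ and every $\gamma>0$, there is $\eta_0=\eta_0(N,\gamma)>0$ with the following property. Let $Q$ be a nonzero real polynomial in two variables of degree at most $N$, and let $\rho>0$. If $y_0,y_1,\ldots\in[0,1]$ satisfy*

$$Q(2^{-i}\rho,y_i)=0,\qquad y_{i+1}\ge y_i-\eta_0\qquad(i\ge0),$$

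*then $y_i\ge y_0-\gamma$ for all $i$.*

*Proof.* Write $Q(s,y)=\sum_{j=0}^Ns^jQ_j(y)$ and $\rho_i=2^{-i}\rho$. Let $c_j$ be the sum of the absolute values of the coefficients of $Q_j$. Fix $\epsilon\in(0,1]$ with $4N(N+1)\epsilon\le\gamma$.

Suppose that $Q_j\ne0$ and that $y\in[0,1]$ has distance at least $\epsilon$ from every complex root $z$ of $Q_j$. Then $1+|z|\le2+|y-z|\le3|y-z|/\epsilon$ for each root. Factoring $Q_j$, we obtain

$$c_j\le(3/\epsilon)^N|Q_j(y)|.\tag{13}$$

Fix $b>N(3/\epsilon)^N$. Call $i$ *exceptional* if, for some $j\ne k$ with $c_jc_k\ne0$, the ratio $c_j\rho_i^j/(c_k\rho_i^k)$ lies in $[1/b,b]$. This ratio is multiplied by $2^{k-j}$ when $i$ increases by one. Hence there are at most $N'=(N+1)^2(1+2\log_2b)$ exceptional indices.

Let $i$ be nonexceptional, and let $j$ maximize $c_j\rho_i^j$. Since $Q(\rho_i,y_i)=0$ and $|Q_k(y_i)|\le c_k$ for all $k$, we have $|Q_j(y_i)|\le Nc_j/b$. By (13), $y_i$ is within $\epsilon$ of a root of $Q_j$. Therefore the whole sequence $\{y_i\}$ lies in the union of at most $N(N+1)$ intervals of length $2\epsilon$ and at most $N'$ points.

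If $y_i<t\le y_0$, and $k$ is the first index with $y_k<t$, then $t\in(y_k,y_k+\eta_0]$. Comparing lengths gives

$$y_0-y_i\le N(N+1)(2\epsilon+\eta_0)+N'\eta_0 .$$

This is at most $\gamma$ if $\eta_0$ is small enough in terms of $N$ and $\gamma$. $\square$

**PROPOSITION 2.2.** (H3) *implies* (D).

*Proof.* Let $X_1=A^{-1}(S)$ as in Definition 1.4. Put $m=1+\dim Z+l$ and $\gamma_1=\gamma/(2m)$. Let $p,q,\ell$ be as in (D), with $p\ne q$ and with $U$ to be specified.

*Step 1: reduction to finite dimensions.* Define

$$Th=(\ell(h),\nabla g(p)h,Ah)\in R\times Z\times R^l .$$

Choose unit vectors $h_i$ whose images form a basis of the range of $T$, with absolute determinant at least half of the supremum over all such choices. By Cramer's rule, the coordinates of $Th$ in this basis are at most $2\|h\|$ in absolute value. Add zero vectors to obtain $h_1,\dots,h_m$, and put $Ja=m^{-1}\sum a_ih_i$ for $a\in R^m$. Then $\|Ja\|\le\|a\|_\infty$, and

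$$\text{for each }h\in X\text{ there is }a\in R^m\text{ with }TJa=Th,\quad\|a\|_\infty\le2m\|h\|.\tag{14}$$

*Step 2: a function of the scale.* For $s>0$, let $W_s$ be the set of all $a\in R^m$ such that

$$\|a\|_\infty\le1,\qquad Ap+sAJa\in S,\qquad d_{-K}\big(g(p)+s\nabla g(p)Ja\big)\le4Ls^2.\tag{15}$$

Each condition in (15) defines a closed convex set containing $0$. Put

$$\sigma(s)=\max\{\ell(Ja):a\in W_s\}\in[0,1].$$

Apply (14) to $h=(q-p)/(2m\rho)$. By (4) and convexity, the resulting $a$ belongs to $W_\rho$. Hence

$$\sigma(\rho)\ge\gamma_1.\tag{16}$$

Regard $g(p)$, $Ap$ and the matrix $TJ$ as free parameters. By the Tarski–Seidenberg theorem [6], the graph of $\sigma$ is described by sign conditions on a fixed finite list of polynomials in these parameters and the two coordinates of the graph. For given parameters, the graph has empty interior. Each of its points is therefore a zero of one of the specialized polynomials that is not identically zero. Taking their product, we obtain a nonzero polynomial $Q$ with

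$$Q(s,\sigma(s))=0\quad(s>0),\qquad\deg Q\le N,\tag{17}$$

where $N$ does not depend on $p$, $q$ or $\ell$.

*Step 3: halving the scale.* Choose $0<\eta\le\gamma_1/4$ with $2\eta\le\eta_0(N,\gamma_1/2)$. Since $\omega(t)=o(\sqrt t)$, we can take $U$ so small that

$$\kappa\,\omega(3Ls^2)<\frac{\eta s}{4m}\qquad(0<s\le\rho).$$

Let $0<s\le\rho$, and let $a\in W_s$ attain $\sigma(s)$. The point $x=p+(s/2)Ja$ belongs to $X_1$. By convexity of $d_{-K}$ and (4),

$$d(x)\le2Ls^2+Ls^2/4\le3Ls^2 .$$

By (2), there is a point $y=p+(s/2)(Ja+v)\in X_0$ with $\|v\|\le\eta/(2m)$. In particular,

$$\|y-p\|\le s,\qquad\ell(y-p)\ge(\sigma(s)-\eta)s/2.\tag{18}$$

By (14), there is $a'$ with $\|a'\|_\infty\le\eta$ and $TJa'=Tv$. Then $(s/2)TJ(a+a')=T(y-p)$. We have $Ay\in S$ and

$$d_{-K}\big(g(p)+\nabla g(p)(y-p)\big)\le Ls^2=4L(s/2)^2 .$$

Thus $a+a'$ satisfies the last two conditions of (15) at the scale $s/2$. By convexity, $(a+a')/(1+\eta)\in W_{s/2}$. Hence

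$$\sigma(s/2)\ge\frac{\sigma(s)-\eta}{1+\eta}\ge\sigma(s)-2\eta.\tag{19}$$

*Step 4: conclusion.* By (16), (17), (19) and Lemma 2.2, we have $\sigma(\rho_i)\ge\gamma_1/2$ for all $i$. Given $s\le\rho$, choose $i$ with $s/2<\rho_i\le s$. Then (18), at the scale $\rho_i$, gives (D) with $\gamma'=\gamma_1/16$. $\square$

### 2.3. LIMITS OF STATIONARY POINTS

We can now prove the convergence theorem.

**THEOREM 2.1.** *Suppose that the $\omega$-error bound holds at $\bar x\in X_0$ and that one of* (H1)–(H3) *is satisfied. If $\bar x$ is the limit of an admissible sequence, in particular of stationary points of penalty problems, then $\bar x$ is Fréchet stationary. If Guignard's condition also holds at $\bar x$, then $\bar x$ is a KKT point.*

*Proof.* Passing to a subsequence, assume that $\lambda_n$ converges weakly to $\lambda\in\Lambda$. Put $\bar\ell=\nabla f(\bar x)^*\lambda$, and suppose that $-\bar\ell\notin\widehat N(\bar x)$. Then there is $\gamma\in(0,1]$ such that

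$$-\bar\ell(q-\bar x)>\gamma M\|q-\bar x\|$$

for points $q\in X_0$ arbitrarily close to $\bar x$. Property (D) holds by Propositions 2.1 and 2.2. Let $U$ and $\gamma'$ correspond to $\gamma$, and fix such a point $q$ in $U$.

Take $p_n,s_n$ from Lemma 2.1. Since $\ell_n(q-p_n)\to\bar\ell(q-\bar x)$, for large $n$ we have

$$p_n\in U,\qquad s_n\le\|q-p_n\|,\qquad-\ell_n(q-p_n)\ge\gamma M\|q-p_n\| .$$

Apply (D) to $-\ell_n/M$. We obtain $y_n\in X_0\cap B(p_n,s_n)$ with $\ell_n(y_n-p_n)\le-M\gamma's_n$. This contradicts (7). The last assertion follows from Definition 1.2. $\square$

In the most common cases, Guignard's condition comes from the error bound itself. Part (a) below rests on a standard exact penalty argument (cf. [10]). The linearization in part (b) follows the idea of [13, 15].

**COROLLARY 2.1.** *Suppose that the $\omega$-error bound holds at $\bar x\in X_0$ and that $\bar x$ is the limit of an admissible sequence. Then $\bar x$ is a KKT point in each of the following cases.*

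(a) *$\omega(t)=O(t)$.*

(b) *$\omega(t)=o(\sqrt t)$, $\nabla g$ is Lipschitz near $\bar x$, $X$ and $Z$ are finite dimensional, $X_1$ is polyhedral, $K$ is a finite product of polyhedral, second-order and semidefinite cones, and $H(\bar x)$ is closed. The last requirement is automatic if $K$ is polyhedral.*

*Proof.* By Theorem 2.1, it suffices to show that each $v\in\widehat N(\bar x)$ belongs to $H(\bar x)$.

(a) For $x\in X_1$ near $\bar x$, choose $y\in X_0$ with $\|y-x\|\le2\operatorname{dist}(x,X_0)$. For a constant $\kappa'$, we get

$$v(x-\bar x)=v(x-y)+v(y-\bar x)\le\kappa'd(x)+o(\|x-\bar x\|).$$

Taking directional derivatives, we see that $0$ minimizes the continuous convex function $h\mapsto\kappa'd_{-K}(g(\bar x)+\nabla g(\bar x)h)-v(h)$ on $X_1-\bar x$. The convex sum and chain rules give $v\in H(\bar x)$.

(b) Let $h$ belong to the negative polar of $H(\bar x)$. Then $\bar x+th\in X_1$ for small $t>0$, and $\nabla g(\bar x)h$ is tangent to $-K$ at $g(\bar x)$. The listed cones are $C^2$-cone reducible [7, 8]. In particular, they satisfy $d_{-K}(z+tw)=O(t^2)$ whenever $w$ is tangent to $-K$ at $z\in-K$. Thus $d(\bar x+th)=O(t^2)$, and (2) gives $\operatorname{dist}(\bar x+th,X_0)=o(t)$. Hence $v(h)\le0$, and the bipolar theorem gives $v\in H(\bar x)$. If $K$ is polyhedral, then $H(\bar x)$ is finitely generated and therefore closed. $\square$

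*Remark 2.1.* (a) The results also apply to safeguarded augmented Lagrangian iterates $x_n\to\bar x$ with $r_n\to+\infty$. There (5) holds with $\mu_n=P_{K^*}(r_ng(x_n)+w_n)$ and $\{w_n\}$ bounded, so that

$$r_n\langle\mu_n,g(x_n)\rangle=\|\mu_n\|^2-\langle\mu_n,w_n\rangle,\qquad r_nd(x_n)\le\|\mu_n\|+\|w_n\| .$$

If $\|\mu_n\|\ge2\|w_n\|$ infinitely often, then (6) holds with $c=1/3$ along a subsequence. Otherwise $\{\mu_n\}$ is bounded and $\langle\mu_n,g(x_n)\rangle\to0$. Weak limits then give the KKT condition directly.

(b) Let $X$ be finite dimensional. If $v_n\in\widehat N(p_n)$, $p_n\to\bar x$ and $v_n\to v$, then (7) holds with $\ell_n=-v_n$ and sufficiently small $s_n$. The proof of Theorem 2.1 gives $v\in\widehat N(\bar x)$. Thus the $\omega$-error bound, with any of (H1)–(H3), makes $X_0$ Clarke regular at $\bar x$. For (H1), this belongs to the theory of subsmooth sets [5].

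*Example 2.1.* Let $X=X_1=R^2$, $K=R^3_+$ and

$$g(x,z)=(-x,\ z-x^2,\ xz).$$

Then $X_0=\{x\ge0,\ z\le0\}$, and $-x\le d$, where $d=d(x,z)$. Let $z>0$. If $z\ge2x^2$, then $z\le2d$. If $z<2x^2$, then $z\le2d^2$ when $x<0$, and $z^{3/2}\le\sqrt2\,d$ when $x>0$. So the error bound with $\omega(t)=t^{2/3}$ holds at $0$, and Corollary 2.1(b) applies to every objective.

The linear error bound fails along $z=x^2$, $x>0$. Cone-continuity also fails, because $z^{-1}\nabla g_3(0,z)=(1,0)\notin H(0)$ for $z>0$. Finally, take $f=-z$ and $\alpha=2$. For small $z>0$, the point with $x=(z-z^2/2)^{1/2}$ is stationary for $r=1/(z^2+2x^2z)$. Its third multiplier $2rxz$ is asymptotic to $\frac23z^{-1/2}$, so the multipliers are unbounded.

## 3. Sharpness of the Conditions

In this section, we show that none of the conditions on $\omega$ in (H1)–(H3) can be weakened. All examples have $X=X_1$ Euclidean, $Z$ finite dimensional, $Y=R$, $C=R_+$, $e=1$ and $\bar x=0$. The stationary points that we produce are local minimizers of the penalty functions.

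### 3.1. CONSTRUCTION OF COUNTEREXAMPLES

One lemma serves all three constructions.

**LEMMA 3.1.** *Let $U_k$ be compact sets that meet $X_0$, with $\max_{x\in U_k}\|x\|\to0$. Suppose that every minimizer of $f$ on $X_0\cap U_k$ lies in $\operatorname{int}U_k$ and satisfies MFCQ. Then the following holds.*

> **(S)** *For every $\alpha>0$ and every sequence $r_n\to+\infty$, there are points $x_n\to0$ such that, for large $n$, $x_n$ is both a local minimizer and a stationary point of $(\mathrm{PVP}^\alpha_{r_n})$, and the values $F_\alpha(x_n,r_n)$ are bounded.*

*Proof.* Fix $k$. The minimum of $F_\alpha(\cdot,r)$ on $U_k$ is at most $\min_{X_0\cap U_k}f$. Hence every cluster point of its minimizers, as $r\to+\infty$, minimizes $f$ on $X_0\cap U_k$. So there is $\bar r_k$ such that all these minimizers lie in $\operatorname{int}U_k$ when $r\ge\bar r_k$. We may assume that $\bar r_k\uparrow+\infty$.

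For large $n$, let $k$ be the largest index with $\bar r_k\le r_n$, and let $x_n$ minimize $F_\alpha(\cdot,r_n)$ on $U_k$. Then $x_n\to0$ and the values are bounded. If $x_n\notin X_0$, the penalty function is differentiable at $x_n$, and Fermat's rule gives stationarity. If $x_n\in X_0$, then $x_n$ minimizes $f$ on $X_0\cap U_k$, and MFCQ supplies the multiplier in Definition 1.1. $\square$

**THEOREM 3.1.** *Let $\omega$ be a gauge. In each case below, there is a problem of the stated form, with a linear objective, such that the $\omega$-error bound and Guignard's condition hold at $0$, property* (S) *holds, and $0$ is not Fréchet stationary.*

(i) *If $\omega(t)/t\to\infty$ as $t\downarrow0$, one can take $X=R^2$, $K=R^2_+$ and $g$ of class $C^1$.*

(ii) *If $\limsup_{t\downarrow0}\omega(t)/\sqrt t>0$, one can take $X=R^3$, $K=R^2_+$ and $g$ of class $C^\infty$.*

(iii) *If $\omega(t)=o(\sqrt t)$ and $\int_0^1\omega(t)t^{-3/2}dt=\infty$, one can take $X=R^2$, a cone $K\subset R^4$ with nonempty interior, and $g$ quadratic.*

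*Proof.* (i) For $k\ge1$, choose $0<\delta_k\le4^{-k}$ with $\omega(\delta_k)\ge4^k\delta_k$. Let $\beta:R\to[0,1]$ be smooth and supported in $[0,1]$, with $\beta(1/2)=1$. Define

$$\varphi(x)=-\sum_k\delta_k\,\beta\Big(\frac{x-2^{-k}}{\delta_k}\Big),\qquad g(x,z)=\big(z,\ x^2(z-\varphi(x))\big),\qquad f(x,z)=x-z .$$

The summands have disjoint supports, $-x^2\le\varphi(x)\le0$, and $\varphi'$ is bounded on $R\setminus\{0\}$. Hence $g$ is $C^1$, and $X_0=\{z\le\varphi(x)\}$. The tangent cone at $0$ is $\{z\le0\}$. Therefore $\widehat N(0)=H(0)=R_+(0,1)$, and $0$ is not Fréchet stationary.

Given $(x,z)$, write $d=d(x,z)$ and $z'=\min\{z,0\}$. Then $|z-z'|\le d$. If $t=z'-\varphi(x)>0$, then $x$ lies in the support of some $k$-th summand, $t\le\delta_k$, and $d\ge4^{-k}t$. Since $\omega(\tau)\ge4^k\tau$ on $[0,\delta_k]$, we get $t\le\omega(d)$. Thus the distance to $X_0$ is at most $d+\omega(d)$, which proves the error bound.

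Let $I_k=[2^{-k}+\delta_k/2,\ 2^{-k}+2\delta_k]$. The function $x-\varphi(x)$ is smaller at $2^{-k}+\delta_k$ than at either end of $I_k$. MFCQ holds with the direction $(0,-1)$ at every feasible point with $x\ne0$. Hence Lemma 3.1 applies to $U_k=I_k\times[-2\delta_k,2\delta_k]$.

(ii) Choose $c>0$ and $0<a_k\le2^{-k^2}$ with $\omega(a_k^2)\ge ca_k$. Let $\chi$ and $\beta$ be smooth functions with compact support in $(1,2)$ such that $0\le\chi\le1$, $0\le\beta\le2$, and $\chi=1$ on the support of $\beta$. We also require $\beta$ to have a strict local minimum at $3/2$, with $\beta(3/2)=1$. Put

$$a(w)=\sum_{k\ge1}a_k\chi(2^kw),\qquad b(w)=\sum_{k\ge1}a_k^2\beta(2^kw).$$

These functions are $C^\infty$, all their derivatives vanish at $0$, and $0\le b\le2a^2$. Define

$$g(x,z,w)=\big(z,\ a(w)z-x^2+b(w)\big),\qquad f(x,z,w)=x-z .$$

Since $\{z\le-2a(w)\}\subset X_0\subset\{z\le0\}$, the tangent cone at $0$ is $\{z\le0\}$. Therefore $\widehat N(0)=H(0)=R_+(0,1,0)$, and $0$ is not Fréchet stationary.

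Again put $z'=\min\{z,0\}$, so that $|z-z'|\le d$. Suppose that $\tau=g_2(x,z',w)>0$. Then $b(w)>0$, so $a(w)=a_k$ for some $k$, and $\tau\le\min\{d,2a_k^2\}$. Lowering $z'$ by $\tau/a_k$ gives a feasible point. By concavity,

$$\omega(d)\ge\omega(\tau)\ge\frac{\tau}{2a_k^2}\,\omega(2a_k^2)\ge\frac{c\,\tau}{2a_k}.$$

The distance to $X_0$ is therefore at most $d+2\omega(d)/c$.

We claim that $p_k=(a_k,0,3\cdot2^{-k-1})$ is a strict local minimizer of $f$ on $X_0$. Consider a nearby feasible point $(a_k+u,z,w)$. It satisfies $a(w)=a_k$, $b(w)\ge a_k^2$, and $f-f(p_k)=u-z$.

- If $-a_k<u<0$, the second constraint gives $z\le2u+u^2/a_k<u$.
- If $u\ge0$, then $u-z\ge0$. Equality requires $u=z=0$. The second constraint then gives $b(w)\le a_k^2$, so the point is $p_k$.

This proves the claim. MFCQ holds at $p_k$ with the direction $(0,-1,0)$. Hence Lemma 3.1 applies to small balls around the points $p_k$.

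(iii) We use a curve whose direction oscillates slowly as the scale decreases, in the manner of the classical function $x\sin\log\log(1/|x|)$. We then describe the region below this curve by a cone constraint.

*Step 1: the curve.* Replacing $\omega$ by a positive multiple of $\min\{\omega,\omega(1)\}$, we may assume that $\omega(t)\le\sqrt t$ for all $t$. For $s>0$, put

$$\nu(s)=\frac{s^2}{\omega(s^2)},\qquad\Theta(s)=\int_s^1\frac{du}{\nu(u)} .$$

The function $\nu$ is nondecreasing and $\nu(s/2)\ge\nu(s)/4$. By hypothesis, $\Theta(s)\uparrow+\infty$ as $s\downarrow0$. For $x\ne0$, define

$$\theta(x)=\sin\Theta(|x|),\qquad\varphi(x)=x\,\theta(x),$$

and put $\varphi(0)=0$. Then $|\theta'(x)|\le1/\nu(|x|)$ and $|\varphi'(x)|\le2$ for $x\ne0$.

The function $\varphi'$ is locally Lipschitz away from $0$. For $s>0$, we have $s^2\theta'(s)=-\omega(s^2)\cos\Theta(s)$, and $\varphi''=(s^2\theta')'/s$ almost everywhere. Since $t\omega'(t)\le\omega(t)$,

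$$|\varphi''(s)|\le2\omega'(s^2)+\frac{\omega(s^2)^2}{s^3}\le\frac3{\nu(s)}\quad\text{for almost every }s>0.\tag{20}$$

For $u\ne0$, let $T_u(x)=\varphi(u)+\varphi'(u)(x-u)$. We claim that

$$|\varphi(x)-T_u(x)|\le\frac{6(x-u)^2}{\nu(|u|)}\qquad\forall x\in R.\tag{21}$$

Write $h=|u|$ and $\Delta=|x-u|$. If $\Delta\le h/2$, then (20) and the oddness of $\varphi$ give $|\varphi''|\le12/\nu(h)$ almost everywhere between $u$ and $x$, and (21) follows. If $\Delta>h/2$, we use

$$\varphi(x)-T_u(x)=x\big(\theta(x)-\theta(u)\big)-u\,\theta'(u)(x-u),$$

where the first term is read as $0$ at $x=0$. The second term is at most $h\Delta/\nu(h)\le2\Delta^2/\nu(h)$ in absolute value. If $|x|\ge h$, the first is at most $|x|(|x|-h)/\nu(h)\le3\Delta^2/\nu(h)$. If $0<|x|<h$, it is at most

$$|x|\int_{|x|}^h\frac{\omega(h^2)}{s^2}\,ds\le\omega(h^2)=\frac{h^2}{\nu(h)}\le\frac{4\Delta^2}{\nu(h)} .$$

This proves (21).

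*Step 2: the cone.* Let $g(x,z)=(x,z,x^2,1)$ and $f(x,z)=-z$. For $0<|u|\le1$, define $b_u\in R^4$ by

$$\langle b_u,g(x,z)\rangle=\nu(|u|)\big(z-T_u(x)\big)-7(x-u)^2 .$$

The vectors $b_u$ are bounded, say $\|b_u\|\le M_0$, and their third coordinate is $-7$. Hence

$$K=\{y\in R^4:\langle b_u,y\rangle\ge0\ \text{ for all }0<|u|\le1\}$$

is a closed convex cone with $(0,0,-1,0)\in\operatorname{int}K$. With $t=z-\varphi(x)$, inequality (21) gives

$$\nu(|u|)\,t-13(x-u)^2\le\langle b_u,g(x,z)\rangle\le\nu(|u|)\,t-(x-u)^2.\tag{22}$$

In particular, every point with $t\le0$ is feasible.

*Step 3: the error bound.* Let $|x|\le1/2$, $t>0$ and $0<h\le1/2$. Take $u=x+h$ if $x\ge0$, and $u=x-h$ otherwise. Then $h\le|u|\le1$. Since $\langle b_u,g(x,z)\rangle\le M_0d$, it follows from (22) that

$$t\le\frac{M_0d+13h^2}{\nu(h)}=\Big(\frac{M_0d}{h^2}+13\Big)\omega(h^2).$$

If $d=0$, letting $h\downarrow0$ gives a contradiction. Thus $X_0$ coincides with $\{z\le\varphi(x)\}$ in the strip $|x|\le1/2$. If $0<d\le1/4$, the choice $h=\sqrt d$ gives $t\le(M_0+13)\omega(d)$. This proves the error bound.

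*Step 4: the limit point.* The function $\theta$ takes both values $1$ and $-1$ arbitrarily close to $0$. Hence $(1,1)$, $(-1,1)$ and $(0,-1)$ are tangent to $X_0$ at $0$. It follows that $\widehat N(0)=H(0)=\{0\}$, and $0$ is not Fréchet stationary.

MFCQ holds with the direction $(0,-1)$ at every feasible point with $0<x<1/2$. Indeed, by (22),

$$\big\langle b_u,\ g(x,z)+\nabla g(x,z)(0,-1)\big\rangle\le-\nu(|u|)-(x-u)^2\le-\min\{\nu(x/2),\,x^2/4\}$$

for all $u$, and the vectors $b_u$ are bounded.

Finally, define $s_j\downarrow0$ by $\Theta(s_j)=j\pi$. On $[s_{2k+1},s_{2k}]$, the function $\varphi$ vanishes at the ends, is positive inside, and is at most $s_{2k}$. Hence Lemma 3.1 applies to $U_k=[s_{2k+1},s_{2k}]\times[-2s_{2k},2s_{2k}]$ for large $k$. $\square$

### 3.2. THE EXACT CONDITIONS

Call a gauge $\omega$ *sufficient* for a class of problems if the following holds for every problem in the class: whenever stationary points of $(\mathrm{PVP}^\alpha_{r_n})$, with $r_n\to+\infty$, converge to a feasible point at which the $\omega$-error bound holds, that point is Fréchet stationary.

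**THEOREM 3.2.** *Fix any $\alpha>0$, and let $\omega$ be a gauge.*

(i) *$\omega$ is sufficient for the class of all problems with $g$ of class $C^1$ if and only if $\omega(t)=O(t)$.*

(ii) *$\omega$ is sufficient for the class of all problems with $\nabla g$ locally Lipschitz if and only if $\int_0^1\omega(t)t^{-3/2}dt<\infty$.*

(iii) *$\omega$ is sufficient for the class of all problems with $\nabla g$ locally Lipschitz and $(X_1,K)$ semialgebraic if and only if $\omega(t)=o(\sqrt t)$.*

*The same equivalences hold if Guignard's condition is assumed at the limit and the conclusion is that the limit is a KKT point. For finite dimensional problems with $\nabla g$ locally Lipschitz and $X_1$, $K$ polyhedral, the $\omega$-error bound alone guarantees KKT limits if and only if $\omega(t)=o(\sqrt t)$.*

*Proof.* Sufficiency follows from Theorem 2.1 and Corollary 2.1(b).

If $\omega(t)$ is not $O(t)$, then $\omega(t)/t\to\infty$ by monotonicity, and Theorem 3.1(i) gives necessity in (i). If $\omega(t)$ is not $o(\sqrt t)$, then Theorem 3.1(ii) gives a counterexample for (ii), for (iii) and for the polyhedral class. If $\omega(t)=o(\sqrt t)$ but the integral diverges, then Theorem 3.1(iii) gives a counterexample for (ii). In all these examples, Guignard's condition holds and the limit is not a KKT point. $\square$

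## References

1. Abbasov, M.E. (2026), The unified separation condition: a geometric constraint qualification for smooth and nonsmooth optimization, arXiv:2609.16981.
2. Andreani, R., Haeser, G., Mito, L.M., Ramos, A. and Secchin, L.D. (2022), On the best achievable quality of limit points of augmented Lagrangian schemes, *Numerical Algorithms* 90, 851–877.
3. Andreani, R., Haeser, G., Prado, R.W. and Secchin, L.D. (2025), Primal-dual global convergence of an augmented Lagrangian method under the error bound condition, Preprint.
4. Andreani, R., Martínez, J.M., Ramos, A. and Silva, P.J.S. (2016), A cone-continuity constraint qualification and algorithmic consequences, *SIAM Journal on Optimization* 26, 96–110.
5. Aussel, D., Daniilidis, A. and Thibault, L. (2005), Subsmooth sets: functional characterizations and related concepts, *Transactions of the American Mathematical Society* 357, 1275–1301.
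6. Bochnak, J., Coste, M. and Roy, M.-F. (1998), *Real Algebraic Geometry*, Springer, Berlin.
7. Bonnans, J.F. and Ramírez, H. (2005), Perturbation analysis of second-order cone programming problems, *Mathematical Programming* 104, 205–227.
8. Bonnans, J.F. and Shapiro, A. (2000), *Perturbation Analysis of Optimization Problems*, Springer, New York.
9. Börgens, E., Kanzow, C., Mehlitz, P. and Wachsmuth, G. (2020), New constraint qualifications for optimization problems in Banach spaces based on asymptotic KKT conditions, *SIAM Journal on Optimization* 30, 2956–2982.
10. Burke, J.V. (1991), An exact penalization viewpoint of constrained optimization, *SIAM Journal on Control and Optimization* 29, 968–998.
11. Huang, X.X., Yang, X.Q. and Teo, K.L. (2006), Convergence analysis of a class of penalty methods for vector optimization problems with cone constraints, *Journal of Global Optimization* 36, 637–652.
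12. Li, G., Mordukhovich, B.S., Nghia, T.T.A. and Pham, T.S. (2015), Error bounds for parametric polynomial systems with applications to higher-order stability analysis and convergence rates, arXiv:1509.03742.
13. Meng, K.W. and Yang, X.Q. (2010), Optimality conditions via exact penalty functions, *SIAM Journal on Optimization* 20, 3208–3231.
14. Robinson, S.M. (1976), Stability theory for systems of inequalities, Part II: differentiable nonlinear systems, *SIAM Journal on Numerical Analysis* 13, 497–513.
15. Yang, X.Q. and Meng, Z.Q. (2007), Lagrange multipliers and calmness conditions of order $p$, *Mathematics of Operations Research* 32, 95–101.
16. Zygmund, A. (1945), Smooth functions, *Duke Mathematical Journal* 12, 47–76.
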